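\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\lca}{\operatorname{lca}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\title{The Depth of Accurate Online Conditional Probability Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional probability tree built online places each new label once
and never moves it. We ask how deep such a tree must be for simple
regressors to solve its node problems. For noiseless problems with $n$
equally likely labels and one real feature, a batch tree of logarithmic
depth has zero loss. We prove that online, for the worst arrival order,
the depth needed for small constant loss is
$\exp((\log n)^{1/3+o(1)})$. The upper bound is a randomized algorithm.
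The lower bound holds for every insertion rule, even if all regressors
are refitted in hindsight. Deterministic rules need depth
$\Omega(\sqrt n)$.
\end{abstract}

\section{Introduction}
Can a label tree that grows by insertion be both shallow and easy to
learn? Beygelzimer, Langford, Lifshits, Sorkin and Strehl~\cite{cpt}
estimate the probability of one of $n$ labels by multiplying the
predictions of binary regressors along a path in a tree. They build the
tree online. A new label follows the current regressors down to a leaf,
except that it is diverted where this is needed for balance. Old labels
are never rearranged, so the examples already given to a regressor
remain valid.

This rule has two aims, logarithmic depth and easy node problems, and
only the first is guaranteed. One might expect that a better rule would
achieve both whenever a batch algorithm can. We show that no rule does,
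and we determine how much depth the second aim costs.

\subsection{Main Results}
We study problems that are trivial in batch: each label is identified by
its own value of one real feature. A balanced tree on the sorted labels
then has zero loss, with one threshold per node. We give the online tree
more generous regressors, namely polynomials of any fixed degree
$k\geq4$, clipped to $[0,1]$. For a fixed squared loss $\e\leq1/10$, the
required depth is as follows.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Batch & $\lceil\log n\rceil$ & \\
\hline
Online, deterministic & at least $\Omega(\sqrt n)$ & Theorem~\ref{thm:det}\\
\hline
Online, randomized & at most $2^{O((\log n\log\log n)^{1/3})}$ & Theorem~\ref{thm:upper}\\
\hline
Online, randomized & at least $2^{\Omega((\log n)^{1/3})}$ & Theorem~\ref{thm:lower}\\
\hline
\end{tabular}
\end{center}

Thus randomization makes subpolynomial depth possible, while
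polylogarithmic depth remains impossible. The exponents of the two
randomized bounds differ by a factor $(\log\log n)^{1/3}$, and both scale
as $\e^{-1/3}$. The lower bound persists when $k$ is as large as the
depth.

The cube root arises as follows. Let the depth be $D=2^\Lambda$. A list of
shortcuts of length about $D$ multiplies the number of labels we can
handle by about $D$. Such lists can be nested roughly $\Lambda$ times
before their overhead compounds to $D$. The overhead can then be cleared
by giving up a $1/\Lambda$ fraction of the labels, which we can afford
$\e\Lambda$ times. Altogether $\log n\approx\e\Lambda^3$. The lower bound
shows that these three factors cannot be substantially improved.

\subsection{Prior Work}
The closest result is in~\cite{cpt}, where the number of insertion steps
that contradict a regressor is bounded by the total depth of the leaves.
That bound allows a contradiction at every step. Online probabilistic
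label trees~\cite{oplt} also permit insertion above an internal node, and
guarantee the same classifiers as if the resulting tree had been known in
advance. They do not guarantee that this tree is a good one. Our lower
bounds cover their binary version. Other online methods reroute stored
items~\cite{cmt}, rotate subtrees~\cite{perch}, or let a label occupy
several leaves~\cite{lom}. Our results show that some departure from pure
insertion is necessary at logarithmic depth.

Several data structure problems have a similar flavor. Online
labeling~\cite{babka} keeps all keys exactly sorted and counts
relabelings. Persistent labels for exact ancestor queries need linear
length in the worst case~\cite{ckm}. Online sorting~\cite{aamand,azar}
places numbers irrevocably, with a metric cost. Here a small fraction of
the items may be wrong and the cost is depth. We know of no earlier
subpolynomial upper bound or superlogarithmic lower bound for this
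problem.

We borrow several standard ideas: cutting levels at a shifted
offset~\cite{baker}, shortcutting a deep subdivision by testing membership
in an inner cell~\cite{bbd}, and an adversary that concentrates on ever
smaller regions, as in online labeling.

\subsection{Outline}
Section~\ref{sec:setting} reduces squared loss to a combinatorial
quantity. Section~\ref{sec:det} treats deterministic rules.
Section~\ref{sec:upper} gives the randomized algorithm and
Section~\ref{sec:lower} the lower bound. Section~\ref{sec:scope} discusses
extensions and limits.

\section{Problem Setting}\label{sec:setting}
An \emph{instance} is a sequence of distinct reals $x_1,\ldots,x_n$, fixed
in advance. The distribution $P$ is uniform on the pairs $(x_y,y)$.
Logarithms are base 2.

A \emph{builder} knows $n$, reads the pairs in order, and maintains a
binary tree whose leaves are the labels seen so far. To insert a label it
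picks a node and gives that node a new parent, whose other child is the
new leaf. The builder is \emph{leaf-splitting} if it always picks a leaf,
as in~\cite{cpt}. It has depth $D$ if its trees always have depth at most
$D$. Once a set of labels has arrived, the tree induced on that set never
changes.

After the last insertion each internal node $v$ receives a regressor
$f_v:\mathbb R\to[0,1]$. The estimate $Q(y\mid x)$ is the product along
the path to $y$ of $f_v(x)$ for right turns and $1-f_v(x)$ for left turns.
The squared loss of~\cite{cpt} is
\[
\ell_P(Q)=\E_{(x,y)\sim P}\,(P(y\mid x)-Q(y\mid x))^2
=\frac1n\sum_y(1-Q(y\mid x_y))^2 .
\]
A regressor is \emph{$k$-simple} if the truth value of $f(x)>1/2$ changes
at most $k$ times along the line. Clipped linear and logistic regressors
on the features $1,x,\ldots,x^k$ are $k$-simple.

\begin{definition}
A set $G$ of labels is \emph{$k$-separable} in a tree if, at every internal
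node, the labels of $G$ below it, sorted by feature, change sides at most
$k$ times. A \emph{cut point} of the node is the midpoint of two
consecutive features at which such a change occurs.
\end{definition}

\begin{lemma}\label{lem:loss}
Let $G$ be a largest $k$-separable set and $\beta=1-|G|/n$. All $k$-simple
regressors give loss at least $\beta/4$, and some clipped polynomials of
degree at most $k$ give loss at most $\beta$.
\end{lemma}
\begin{proof}
Route $x$ to the right at $v$ when $f_v(x)>1/2$. The labels routed to their
own leaves form a $k$-separable set, and every other label has
$Q(y\mid x_y)\leq1/2$. Conversely, take at each node a polynomial whose
roots are the cut points. After choosing its sign, scaling and clipping,
it gives the correct value in $\{0,1\}$ on every label of $G$ below the
node. Then $Q(y\mid x_y)=1$ on $G$.
\end{proof}

\section{Deterministic Tree Building}\label{sec:det}

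\begin{theorem}\label{thm:det}
Let $n\geq2$ and $k\geq1$. Every deterministic builder of depth $D$ has an
instance on which every $k$-separable set has at most $n/2+3D\sqrt{kn}$
labels.
\end{theorem}

By Lemma~\ref{lem:loss}, loss $1/10$ requires $D=\Omega(\sqrt{n/k})$. In
particular, the rule of~\cite{cpt}, run with deterministic learners and
any fixed $\alpha>0$, can produce a tree on which all regressors of fixed
degree have loss at least $1/8-o(1)$.

\begin{proof}
Let $s=\lceil\sqrt{kn}\rceil$, and call a node \emph{big} once it has at
least $s$ labels below it. The adversary keeps a stack. If the stack is
empty, it presents a new largest feature and pushes that label. Otherwise
it presents a label $z'$ immediately to the right of the top label $z$. If
$\lca(z,z')$ is big after the insertion, it pops $z$ and \emph{pairs} it
with $z'$. If not, it pushes $z'$. Paired labels stay adjacent in the
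sorted order.

Let the final stack be $z_1,\ldots,z_m$, and let $B_i$ be the set of big
ancestors of $z_i$ just after its insertion. The node $\lca(z_i,z_{i+1})$
was not big when $z_{i+1}$ arrived, so it lies strictly below all of $B_i$.
Hence $B_i\subseteq B_{i+1}$. If $B_i=\cdots=B_{i+s-1}$, the lowest common
ancestor of these $s$ labels lies strictly below all of $B_i$ and yet
belongs to $B_{i+s-1}$, a contradiction. Since $|B_i|\leq D$, we get
$m\leq s(D+1)$.

There are at most $nD/s$ big nodes, with at most $knD/s$ cut points for a
given $k$-separable set $G$. Each pair contained in $G$ encloses one of
these points, and different pairs enclose different points. So $G$ omits
at least
\[
\frac{n-s(D+1)}2-\frac{knD}s\ \geq\ \frac n2-3D\sqrt{kn}
\]
labels.
\end{proof}

\section{Randomized Tree Building}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For large $n$ and $(\log n)^{-1/2}\leq\e\leq1/10$, there is a randomized
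leaf-splitting builder of depth
\[
2^{O\left((\e^{-1}\log n\log\log n)^{1/3}\right)}
\]
whose tree, on every instance, admits clipped quartic regressors with
expected loss at most $\e$.
\end{theorem}

It is convenient to assign paths before the nodes on them exist. A
\emph{scheme} gives each arriving label an irrevocable \emph{address} in
$\{0,1\}^D$. A set $G$ of labels is \emph{decodable} if its addresses are
distinct and some decision tree routes each $x_y$, $y\in G$, along the
address of $y$. Every test in this tree must have the form ``go right if
$x\in J$'' for an interval $J$, possibly empty or unbounded. An
\emph{$(m,D,\e)$-scheme} has, on every sequence of $n\leq m$ labels, a
decodable set omitting at most $\e n$ labels in expectation. It is not
told $n$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We iterate Lemma~\ref{lem:compose} below. Let
\[
w=\lceil2(\e^{-1}\log n\log\log n)^{1/3}\rceil,\quad K=2^w,\quad L=w^2,\quad
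h=\lceil w/\log w\rceil+2,
\]
and $r=\lfloor\e w/3\rfloor$. For large $n$ we have $h\leq w$,
$r\geq\e w/6$ and $\log w\leq\log\log n$.

A list of singleton tests is a $(2K,2K,0)$-scheme. Applying the lemma $r$
times gives error at most $r(2/w+h/L)\leq\e$ and address length
$2K+rK(L+2)^h=2^{O(w)}$. The logarithm of the capacity is at least
\[
rw(h-2)\geq\frac{\e w^3}{6\log w}\geq\log n .
\]
Lemma~\ref{lem:sim} turns the scheme into a builder, and
Lemma~\ref{lem:loss} supplies the regressors.
\end{proof}

\subsection{From Addresses to Trees}

\begin{lemma}\label{lem:sim}
A scheme with address length $D$ yields a leaf-splitting builder of depth
$D+\lceil\log n\rceil+1$ in whose tree every decodable set is $4$-separable.
\end{lemma}
\begin{proof}
Append to each address a distinct index of $\lceil\log n\rceil$ bits, and
then one more bit. Decodable sets stay decodable, using constant tests for
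the new bits.

A new label follows its address until it meets a leaf $v$, holding a label
$z_v$. It splits $v$, takes the child named by its next bit, and leaves the
other child to $z_v$. A node at depth $D+\lceil\log n\rceil$ lies on at most
one address, so a next bit is always available. Every label below $v$ other
than $z_v$ passed through $v$ by following its own address. On a decodable
set, the split at $v$ is therefore an interval test with at most one
exception, and it changes sides at most four times.
\end{proof}

\subsection{A Directory for Nested Intervals}
A \emph{nested sequence of degree $K$} is a sequence of intervals, called
\emph{items}. Each item after the first has a designated earlier parent
that contains it. Siblings are disjoint, and an item has at most $K$
children. The \emph{territory} of an item is the item minus its current
children.

\begin{lemma}\label{lem:dir}
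For integers $K\geq2$, $L\geq1$ and $h\geq0$, a randomized online algorithm
maintains, for any fixed nested sequence of degree $K$ with at most $K^h$
items, a decision tree with interval tests such that:
\begin{enumerate}
\item the depth is at most $K(L+2)^h$;
\item each item has its own leaf, its \emph{home}, reached by all of its
territory;
\item for each item, the path to its home ever changes with probability at
most $h/L$.
\end{enumerate}
\end{lemma}
\begin{proof}
We call the tree a \emph{directory} and use induction on $h$. The $K$ nodes
directly above each home form a left-going path, the item's \emph{gate},
with one node for each possible child. Until that child arrives, the node
has an empty test and an unused leaf on its right. Writing the child into
the test diverts exactly the child's points from the home to this leaf.
For $h=0$ the directory is a single gate.

For at most $K^{h+1}$ items, form \emph{groups} online. A new item joins its
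parent's group unless that group is \emph{full}, meaning that it has $K^h$
items. In that case the item starts a child group. The groups depend only
on the input, and at most $K$ of them become full. Each group maintains
its own directory by induction. These are assembled as follows.
\begin{enumerate}
\item Draw $\theta$ uniformly modulo $L$. Start with a left-going path of $K$
\emph{shortcut} nodes with empty tests, ending at the directory of the first
group.
\item When an item starts a new group, write it into its parent's gate and
attach the new directory there.
\item When a group becomes full, \emph{promote} it if its depth in the tree of
groups is $\theta$ modulo $L$. To do so, write its first item into the lowest
unused shortcut and move its directory to the right of that shortcut.
\end{enumerate}

A group has no child groups at the moment it becomes full, so a promotion
moves only its own items. Its directory undergoes no internal moves
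afterwards. Each group is promoted with probability at most $1/L$, which
gives property~3.

Let $x$ lie in the territory of an item of group $\Gamma$. The groups whose
first items contain $x$ are $\Gamma$ and its ancestors. Ancestors become full
before descendants, so the shortcuts send $x$ to the deepest promoted group
among these, or to the first group if there is none. From there $x$ passes
through gates to $\Gamma$, and then to the correct home.

A group at depth $\theta$ modulo $L$ is either promoted or childless. Hence a
path meets at most $L+1$ group directories, and the depth is at most
$K+(L+1)K(L+2)^h\leq K(L+2)^{h+1}$.
\end{proof}

\subsection{Composing Directories}
Each level of Lemma~\ref{lem:dir} multiplies the depth. The next lemma only
adds to it, at a higher price in lost labels.

\begin{lemma}\label{lem:compose}
Let $w,h\geq2$ and $L\geq1$ be integers, let $K=2^w$, and let $m$ be a multiple
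of $2K$. An $(m,D,\e)$-scheme yields a scheme with parameters
\[
\left(mK^{h-2},\ \ D+K(L+2)^h,\ \ \e+\frac2w+\frac hL\right).
\]
\end{lemma}
\begin{proof}
Let $\mu=m/(2K)$. Grow a binary tree of intervals, called \emph{pieces}, from
the root $\mathbb R$. Whenever a leaf piece contains $2\mu$ of the features seen
so far, split it into two pieces with $\mu$ each. This tree depends only on the
input. With $n\leq mK^{h-2}$ labels it has at most $\max(1,2n/\mu)\leq K^h$
pieces, of which at most $2n/\mu$ are not the root.

Draw $\phi$ uniformly modulo $w$. The items are the root and the pieces at depth
$\phi$ modulo $w$. They form a nested sequence of degree $K$, which we feed to
Lemma~\ref{lem:dir}. A label is \emph{owned} by the deepest item containing it on
arrival. An item owns the arrivals of fewer than $K$ pieces, each of which
receives at most $2\mu$ labels while it is a leaf. So it owns at most $m$ labels,
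and we run a separate copy of the given scheme on them. The address of a label is
the current path to its owner's home, padded to length $K(L+2)^h$, followed by its
address in the owner's copy.

Discard three kinds of labels. First discard those lying in an item created after
their arrival. A new item contains exactly $\mu$ earlier labels, so the expected
number is at most $\mu(2n/\mu)/w=2n/w$. Next discard the labels whose owner's home
moved, and finally those omitted by the owner's copy. Given $\phi$, the items and
the owned sequences are fixed, so these number at most $hn/L$ and $\e n$ in
expectation. The final directory, followed by the decision trees of the copies,
decodes all remaining labels.
\end{proof}

\section{A Lower Bound for Randomized Tree Building}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds for large $n$ and
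$(\log n)^{-1/2}\leq\e\leq1/10$. If
\[
k,D\leq2^{c(\e^{-1}\log n)^{1/3}},
\]
then every randomized builder of depth $D$ has an instance on which the best
$k$-simple regressors for its tree have expected loss greater than $\e$.
\end{theorem}

The instance is assembled from \emph{runs}. A run is a random sequence of $N$
disjoint subintervals of $[0,1]$, called \emph{slots}, together with a family of
sets of slots, called \emph{boxes}. Any two boxes are nested or disjoint. To
present a run, we fill its slots in order with equally large \emph{packets} of
labels. We identify a box with the labels in it. Given a set $G$, a box is
\emph{heavy} if at least half of its labels lie outside $G$.

\begin{lemma}\label{lem:run}
For every large integer $\Lambda$ there is a run with $N\leq2^{11\Lambda^2}$ and
the following property. Fix a deterministic builder of depth $2^\Lambda$, the
labels preceding the run, and the layout of each packet relative to its slot. With
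probability at least $1-2^{-\Lambda}$, for every continuation and every
$2^\Lambda$-separable set $G$ in the final tree, heavy boxes cover at least a
fraction $\delta=1/(2500\Lambda)$ of the run's labels.
\end{lemma}

The lemma locates the lost labels in whole boxes. This is what lets us accumulate
losses from different scales without counting a label twice.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Lambda=\lfloor2c(\e^{-1}\log n)^{1/3}\rfloor$, so that $k,D\leq2^\Lambda$, and
let $r=\lceil20\e/\delta\rceil$. A $0$-stage instance is one label. An $i$-stage
instance is a run whose packets are independent $(i-1)$-stage instances, scaled
into the slots. For small $c$,
\[
\log N^r\leq11\Lambda^2(50000\,\e\Lambda+1)\leq\tfrac12\log n,
\]
because $\e\Lambda^3\leq8c^3\log n$ and $\Lambda^2\leq4c^2\log n$. Present
$\lfloor n/N^r\rfloor$ independent $r$-stage instances side by side, followed by
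at most $\sqrt n$ padding labels.

Say that a run \emph{fails} if the conclusion of Lemma~\ref{lem:run} is false for
it. Conditioning on the builder's randomness and on all other runs, each run fails
with probability at most $2^{-\Lambda}$. The expected fraction of labels lying in
some failed run is therefore at most $r2^{-\Lambda}$.

Let $G$ be a largest $k$-separable set. Boxes are unions of packets. By induction
on $i$, at most a fraction $(1-\delta)^i$ of an $i$-stage instance avoids all failed
runs and all heavy boxes within that instance. So the expected fraction of all
labels covered by heavy boxes is at least
\[
1-e^{-20\e}-r2^{-\Lambda}-n^{-1/2}\geq(8.6-o(1))\,\e .
\]
Here we used the concavity of $1-e^{-20\e}$ on $[0,1/10]$. The maximal heavy boxes
are disjoint, so $G$ omits at least $(4.3-o(1))\e n$ labels in expectation.
Lemma~\ref{lem:loss} gives expected loss greater than $\e$, and averaging gives a
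fixed instance with this property.
\end{proof}

It remains to prove Lemma~\ref{lem:run}. We construct the run in
Section~\ref{sec:run} and analyze it in Section~\ref{sec:analysis}.

\subsection{The Run Construction}\label{sec:run}
Labels arrive in generations, each refining a random half of the previous one. The
half is usually chosen at a fine scale, and exponentially less often at coarser
scales. Set
\[
w=5\Lambda,\qquad K=2^w,\qquad h=2\Lambda,\qquad g=2^h,\qquad u=(h+4)w .
\]
Generation $t\in\{0,\ldots,g-1\}$ is a set $S_t$ of $2^u$ binary strings of length
$u+t$. Exactly $u$ coordinates are \emph{live}. A prefix occurring in $S_t$ has two
continuations if the next coordinate is live, and one otherwise. Start with
$S_0=\{0,1\}^u$. Step $t\geq1$ is as follows.
\begin{enumerate}
\item Let $2^i$ be the largest power of two dividing $t$. Select the live coordinate
$a$ that is followed by exactly $(i+1)w-1$ live coordinates.
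\item For each prefix of length $a-1$ occurring in $S_{t-1}$, toss an independent fair
coin. Among the strings with this prefix, keep those whose coordinate $a$ equals the
coin. Coordinate $a$ is no longer live.
\item Replace each remaining string $\sigma$ by $\sigma0$ and $\sigma1$. The new
coordinate is live.
\end{enumerate}
A string names a half-open dyadic interval. Its slot is the open interval of length
$2^{-(u+g)}$ centered at the midpoint of that interval. The slots are disjoint, and we
order them by generation and then from left to right. Their number is
$N=g2^u\leq2^{11\Lambda^2}$.

For $m\leq h+3$, an \emph{$m$-cell} at time $t$ is a prefix occurring in $S_t$ that ends
at the live coordinate followed by exactly $mw$ live coordinates. It has $K^m$ extensions
in $S_t$, and each $(m+1)$-cell has $K$ extensions that are $m$-cells. For $j\leq h$, a
\emph{$j$-window} is a set of times $\{i2^j,\ldots,(i+1)2^j-1\}$.

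\begin{claim}\label{cl:cells}
\begin{enumerate}
\item[(a)] If $m\geq j$, the $m$-cells do not change within a $j$-window, and different
$m$-cells evolve there by disjoint sets of coins.
\item[(b)] Each $m$-cell $C$ at time $t\geq1$ extends an $m$-cell $C^-$ at time $t-1$, and
at most two extend the same $C^-$. The $(m+1)$-cell at time $t$ that is a prefix of $C$ is
also a prefix of $C^-$.
\item[(c)] If $\tau\geq s+w2^{m+1}$, the $m$-cells at time $\tau$ are longer than the
strings of $S_s$.
\end{enumerate}
\end{claim}
\begin{proof}
Count the live coordinates after a fixed position. A step leaves this count unchanged if
$a$ comes after the position, and otherwise raises it by one.

Within a $j$-window we have $i<j\leq m$, so $a$ comes after the end of the $m$-cells. This
gives (a). For (b), the count after the end of $C^-$ either stays at $mw$, in which case
$C=C^-$, or rises to $mw+1$. In the second case $C$ ends at the first live coordinate after
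$C^-$, and every coarser cell ends within $C^-$.

For (c), the count after position $u+s$ starts at zero. While it is less than $(i+1)w$, it
rises at every multiple of $2^i$. So it reaches $(m+1)w>mw$ within
$\sum_{i\leq m}w2^i<w2^{m+1}$ steps.
\end{proof}

A \emph{box of level $j\leq h$} is given by a $j$-window and a $(j+2)$-cell. It consists of
the packets of all strings in that window that extend the cell. Its \emph{parent} is the
box of level $j+1$ containing it. Its \emph{predecessor} is the box of level $j$ in the
previous window whose cell is a prefix of its own. Boxes of one level have equal size.
By Claim~\ref{cl:cells}(b), a box is the predecessor of at most two boxes, its
\emph{successors}. Also by that claim, a box, its parent and its predecessor all lie in
the dyadic interval of the parent's cell.

\subsection{Analysis of a Run}\label{sec:analysis}
The set $G$ is chosen in hindsight, so it may omit exactly the few labels near which later
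generations concentrate. We therefore replace heaviness by a property that the builder
commits to online. Below, a \emph{subtree} is the set of labels under a node of the final
tree. It \emph{holds} a box if it contains more than half of the box.

For a box $R$ of level 0, the nodes holding $R$ in the tree induced on $R$ form a path from
the root. Let $b(R)$ be the earliest label of $R$ under the lowest of these nodes. This
label is known once $R$ has arrived, and every subtree holding $R$ contains it.

Now let $R$ have level $j<h$, and let $C$ be the $(j+4)$-cell that is a prefix of its cell.
The \emph{references} of $R$ are the labels $b(R_0)$, where $R_0$ has level 0, occurs no
later than the end of $R$'s window, and has a cell that is a prefix of $C$. There is at most
one reference per generation.

\begin{definition}
A box $R$ of level less than $h$ is \emph{sound} if some subtree containing no reference of
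$R$ holds $R$, its parent, and its predecessor if it has one. Otherwise $R$ is \emph{unsound}.
\end{definition}

Induced trees never change, so the soundness of $R$ is determined by the coins tossed up to
the end of its parent's window.

Let $F$ be the union of the unsound boxes and $U$ the union of the heavy boxes. Write
$\lambda(\cdot)$ for the fraction of the run's labels in a set. For $\xi\in S_{g-1}$, let
$\xi_t$ be its prefix in $S_t$, and let $T(\xi)$ be the set of times $t$ at which the packet
of $\xi_t$ lies in $F$. From now on $k=D=2^\Lambda$.

\begin{proof}[Proof of Lemma~\ref{lem:run}]
We combine the three claims below. Let $Z$ be the average of $|T(\xi)|/g$ over
$\xi\in S_{g-1}$. By Claim~\ref{cl:sample} and Markov's inequality,
$|Z-\lambda(F)|\leq1/(1000w)$ except with probability
$1000wh/\sqrt K\leq2^{-\Lambda}$. This event does not depend on $G$ or on the continuation.
When it occurs, Claims~\ref{cl:heavy} and~\ref{cl:depth} give
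\[
3\lambda(U)\geq\frac1{130w}-\frac1{1000w}-2\Lambda2^{-\Lambda}\geq\frac3{500w}=3\delta
\]
for large $\Lambda$.
\end{proof}

The first claim says that unsound boxes cost labels.

\begin{claim}\label{cl:heavy}
$\lambda(F)\leq3\lambda(U)+hgkD/K$.
\end{claim}
\begin{proof}
Fix a level $j<h$, a $j$-window and a $(j+4)$-cell. The boxes belonging to these share the
same references, at most $g$ in number. The ancestors of the references have at most $gkD$
cut points. Call one of the boxes \emph{exceptional} if the interval of its parent's cell
contains such a cut point. There are $K$ parent cells with disjoint intervals. Summing over
levels, exceptional boxes cover at most a fraction $hgkD/K$.

Suppose that $R$ is not exceptional, and that none of $R$, its parent and its predecessor
is heavy. Let $v$ be the lowest common ancestor of the labels of $G$ in these boxes. The
subtree of $v$ holds each of the boxes. These labels occur on both sides of $v$, so $v$ has
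a cut point in the interval of the parent's cell. Hence $v$ is not an ancestor of a
reference, and $R$ is sound.

An unsound box that is not exceptional therefore lies in $U$ or has a heavy predecessor. In
the latter case, let $R^*$ be the maximal heavy box containing the predecessor. The cell of
$R$ extends that of $R^*$, and the window of $R$ lies in the window of $R^*$ or in the next
window of the same length. So $R$ lies in $R^*$ or in one of its successors. The maximal
heavy boxes and their successors cover at most $3\lambda(U)$.
\end{proof}

The second claim says that a shallow tree needs unsound boxes. Without them, the nodes
created for one generation stay above the generations that follow.

\begin{claim}\label{cl:depth}
Every $\xi\in S_{g-1}$ has $|T(\xi)|>g/(130w)$.
\end{claim}
\begin{proof}
Let $R(j,\tau)$ be the box of level $j$ containing $\xi_\tau$. Put $b_\tau=b(R(0,\tau))$ and
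$\Delta=32w$. Call a time $t$ \emph{clean} if $R(j,\tau)$ is sound for all $j<h$ and all
times $\tau$ with $t\leq\tau<t+2^{j+1}\Delta$.

The set $T(\xi)$ is the union of the windows of the unsound boxes $R(j,\tau)$, and the
maximal such windows are disjoint. A time that is not clean lies in a maximal window $W$ or
among the $2\Delta|W|$ times before it. So at most $65w|T(\xi)|$ times are not clean. If the
claim fails, at least $g/2$ times are clean.

We show that for clean times $t<t'$ and any $s\leq t-\Delta$,
\begin{equation}\label{eq:triple}
b_s\text{ is not below }\lca(b_t,b_{t'}).
\end{equation}
Say that two boxes \emph{agree} if one subtree avoiding $b_s$ holds both. The maximal
subtrees avoiding $b_s$ are disjoint, and at most one of them holds any given box. Thus
agreement is transitive.

For $t\leq\tau\leq t'$, define $j(\tau)$ by
\[
2^{j(\tau)}\Delta\leq\tau-t+\Delta<2^{j(\tau)+1}\Delta .
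\]
It starts at 0, rises by at most one per step, and stays below $h$. If $i\leq j(\tau)$, then
$\tau-s\geq w2^{i+5}$. By Claim~\ref{cl:cells}(c), the $(i+4)$-cell of $\xi_\tau$ extends
$\xi_s$, so $b_s$ is a reference of $R(i,\tau)$. Whenever such a box is sound, it therefore
agrees with its parent and its predecessor.

Since $t$ is clean, every box $R(j(\tau),\tau)$ is sound. For $\tau>t$ it agrees with
$R(j(\tau),\tau-1)$, which is either the same box or its predecessor. That box is in turn
either $R(j(\tau-1),\tau-1)$ or its parent. By induction, $R(0,t)$ agrees with
$R(j(t'),t')$. Since $t'$ is clean, the boxes $R(i,t')$ with $i\leq j(t')$ are sound, so
$R(j(t'),t')$ agrees with $R(0,t')$. A subtree holding $R(0,t)$ and $R(0,t')$ contains $b_t$
and $b_{t'}$. This proves~\eqref{eq:triple}.

Some residue class modulo $\Delta$ contains clean times $t_1<\cdots<t_m$ with
$m\geq g/(64w)$. By~\eqref{eq:triple}, the nodes $\lca(b_{t_i},b_{t_m})$ for $i<m$ descend
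strictly as $i$ grows. The depth of $b_{t_m}$ is thus at least
$2^{2\Lambda}/(320\Lambda)-1>D$, a contradiction.
\end{proof}

The last claim says that the builder cannot aim the unsound boxes at the strings that
survive.

\begin{claim}\label{cl:sample}
$\E|Z-\lambda(F)|\leq h/\sqrt K$.
\end{claim}
\begin{proof}
Fix $t$. For $s\geq t$, let $\rho_s$ be the distribution on $S_t$ of the prefix of a uniform
element of $S_s$. Then $\rho_t$ is uniform. At each step a string either disappears or
doubles, with equal probability, so $\rho_s$ is a martingale in $s$.

For $j<h$, let $t_j$ be the last time of the $(j+1)$-window containing $t$. Let
$F_j\subseteq S_t$ be the set of strings in unsound boxes of level at most $j$. This set is
determined at time $t_j$. Define
\[
e_j=\E\sum_C\left|\rho_{t_j}(F_j\cap C)-\rho_t(F_j\cap C)\right|,
\]
where $C$ ranges over the $(j+2)$-cells at time $t$, viewed as subsets of $S_t$.

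By Claim~\ref{cl:cells}(a), $\rho_{t_j}(C)=\rho_t(C)$. If the level-$j$ box of $C$ is unsound,
then $F_j\cap C=C$ and its term vanishes. Otherwise $F_j\cap C=F_{j-1}\cap C$, where
$F_{-1}=\emptyset$. Hence $e_0=0$, and for $j\geq1$ the triangle inequality gives
\[
e_j\leq e_{j-1}+\E\sum_C\left|\rho_{t_j}(F_{j-1}\cap C)-\rho_{t_{j-1}}(F_{j-1}\cap C)\right| .
\]
Condition on the coins up to time $t_{j-1}$, which fixes $F_{j-1}$. The difference for $C$ is
a sum of $K$ terms, one for each $(j+1)$-cell in $C$. These terms have mean zero by the
martingale property. By Claim~\ref{cl:cells}(a) they are independent, and each is at most
$\rho_t(C)/K$ in absolute value. The expected absolute value of their sum is thus at most
$\rho_t(C)/\sqrt K$, and $e_j\leq e_{j-1}+1/\sqrt K$.

Since $t_{h-1}=g-1$, we obtain
\[
\E|\rho_{g-1}(F_{h-1})-\rho_t(F_{h-1})|\leq h/\sqrt K .
\]
Averaged over $t$, the first term inside the absolute value is $Z$ and the second is
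$\lambda(F)$.
\end{proof}

\section{Extensions and Limits}\label{sec:scope}
For leaf-splitting builders, Theorem~\ref{thm:lower} also holds, with a smaller $c$, when
$D$ bounds the average depth of a label. Simulate the builder down to depth
$\lceil10D/\e\rceil$, and grow balanced subtrees below that level. The new maximum depth is
$O(D/\e+\log n)$. At most $\e n/10$ labels are affected, which the bound of $(4.3-o(1))\e n$
omitted labels absorbs.

Subpolynomial depth remains possible when the labels have arbitrary unknown frequencies.
Let the item of a new label be the open gap between earlier features in which it arrives,
and let its address be the padded path to that item's home. Take
$h=\lceil(\log n)/\log K\rceil$ and $L=\lceil h/\e\rceil$ in Lemma~\ref{lem:dir}. Each
individual label is then lost with probability at most $\e$, and for fixed $\e$ the best $K$
gives depth $2^{O(\sqrt{\log n\log\log n})}$.

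The lower bounds need both a drifting arrival order and features of high precision. In a
uniformly random order, ordinary search tree insertion gives addresses of length $O(\log n)$
with high probability. If the features are $b$-bit integers, their bits already form
decodable addresses of length $b$. Finally, we have not determined whether the factor
$\log\log n$ in Theorem~\ref{thm:upper} is necessary.

\begin{thebibliography}{99}

\bibitem{aamand}
A.~Aamand, M.~Abrahamsen, L.~Beretta, and L.~Kleist.
Online sorting and translational packing of convex polygons.
SODA, 2023. arXiv:2112.03791.

\bibitem{bbd}
S.~Arya, D.~Mount, N.~Netanyahu, R.~Silverman, and A.~Wu.
An optimal algorithm for approximate nearest neighbor searching in fixed dimensions.
\emph{Journal of the ACM}, 45(6), 1998.

\bibitem{azar}
Y.~Azar, D.~Panigrahi, and O.~Vardi.
Nearly tight bounds for the online sorting problem.
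arXiv:2508.14287, 2025.

\bibitem{babka}
M.~Babka, J.~Bul\'anek, V.~\v{C}un\'at, M.~Kouck\'y, and M.~Saks.
On online labeling with polynomially many labels.
ESA, 2012.

\bibitem{baker}
B.~Baker.
Approximation algorithms for NP-complete problems on planar graphs.
\emph{Journal of the ACM}, 41(1), 1994.

\bibitem{cpt}
A.~Beygelzimer, J.~Langford, Y.~Lifshits, G.~Sorkin, and A.~Strehl.
Conditional probability tree estimation analysis and algorithms.
UAI, 2009. arXiv:0903.4217.

\bibitem{lom}
A.~Choromanska and J.~Langford.
Logarithmic time online multiclass prediction.
NIPS, 2015. arXiv:1406.1822.

\bibitem{ckm}
E.~Cohen, H.~Kaplan, and T.~Milo.
Labeling dynamic XML trees.
PODS, 2002.

\bibitem{oplt}
K.~Jasinska-Kobus, M.~Wydmuch, D.~Thiruvenkatachari, and K.~Dembczy\'nski.
Online probabilistic label trees.
AISTATS, 2021. arXiv:2007.04451.

\bibitem{perch}
A.~Kobren, N.~Monath, A.~Krishnamurthy, and A.~McCallum.
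An online hierarchical algorithm for extreme clustering.
arXiv:1704.01858, 2017.

\bibitem{cmt}
W.~Sun, A.~Beygelzimer, H.~Daum\'e III, J.~Langford, and P.~Mineiro.
Contextual memory trees.
ICML, 2019.

\end{thebibliography}

\end{document}
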